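# Worst-case rates for estimating an m-fold convolution under nearly uniform noise

Claude

*Autonomous unpublished manuscript*

**Abstract** – We observe $n$ independent copies of $Y=X+Z$, where $X$ has an unknown density $f$ in a Sobolev-type class of order $\alpha$ and the independent noise $Z$ has a known density $g$ on $[-1,1]$. The target is the $m$-fold convolution of $f$, and the risk is the mean integrated squared error. For uniform noise the risk decays polynomially. For each $0\le s<1$ we construct one noise density, arbitrarily close to the uniform density in the $s$-Hölder norm on $[-1,1]$, whose minimax risk has exact order $(\ln\ln n/\ln n)^{4m\alpha/(1-s)}$. This is the worst rate among $s$-Hölder densities bounded away from zero on $[-1,1]$, and Phuong's ridge estimator attains it. For an arbitrary modulus of continuity we determine the worst risk up to constant factors and the replacement of $n$ by a fixed power of $n$. It decays polynomially if and only if the modulus is Lipschitz. The upper bound with $s=0$ also holds whenever the distribution function of $Z$ is comparable to a power at the left endpoint.

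**Index Terms** – deconvolution, compactly supported noise density, minimax lower bound, multiple zeros

## 1 INTRODUCTION

We work with the additive noise model
$$Y=X+Z, \tag{1}$$
in which $X$ and $Z$ are independent, the density $f$ of $X$ is unknown, and the density $g$ of $Z$ is known. Given independent copies $Y_1,\dots,Y_n$ of $Y$ and an integer $m\ge1$, we wish to estimate the $m$-fold convolution $f_m=f*\dots*f$. The case $m=1$ is classical density deconvolution; see Carroll-Hall [1] and Fan [2].

Chesneau et al. [3] treated general $m$ when the Fourier transform $g^{\rm ft}$ has no real zeros. Building on Trong-Phuong [4], Phuong [5] allowed any compactly supported, square integrable $g$, with uniform noise as the motivating example. Theorem 6 of [5] gives the rate $(\ln n)^{-m\alpha}$ for a ridge estimator when $f$ has smoothness $\alpha$. That paper gives no lower bound.

For $m=1$, polynomial rates are known for uniform noise and for other laws whose transforms decay polynomially and have regularly spaced zeros of bounded order. We refer to Hall-Meister [6], Delaigle-Meister [7], Belomestny-Goldenshluger [8] and Goldenshluger-Kim [9]. One might therefore attribute the logarithm in [5] to very smooth noise, and expect it to disappear when $g$ resembles the uniform density.

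We show that it does not. Among densities bounded away from zero and infinity on their support $[-1,1]$, the worst minimax risk is as follows.

| Regularity of $g$ on $[-1,1]$ | Worst minimax risk |
|---|---|
| none | $\asymp(\ln\ln n/\ln n)^{4m\alpha}$ |
| Hölder of order $0<s<1$ | $\asymp(\ln\ln n/\ln n)^{4m\alpha/(1-s)}$ |
| modulus $\xi\ln^\beta(e/\xi)$, $\beta>0$ | $\exp\{-\Theta((\ln n)^{2/(2+\beta)})\}$ |
| Lipschitz, with constant of order $B\ge1$ | $n^{-\Theta(1/\sqrt B)}$ |

In each row a single nearly uniform density gives the lower bound for all large $n$. The upper bounds are attained by the estimator of [5] with its original tuning. So, for these noises, the exponent $m\alpha$ in [5] can be raised to any number below $4m\alpha$, and no estimator reaches $4m\alpha$ for all of them. We know of no earlier logarithmic lower bound for such noise densities, even when $m=1$.

The rates come from the largest order that a zero of $g^{\rm ft}$ can have near a frequency $T$. In the first row this is of order $\sqrt T$. It is a continuous counterpart of the square-root law of Borwein et al. [10] for multiple roots of polynomials with bounded coefficients; see also Erdélyi [11]. We need a version that holds for every modulus of continuity, and at all frequency scales for one density.

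Three further ideas are borrowed. The use of a tangent circle to bound an analytic function from below follows Borwein-Erdélyi [12] and Polyanskiy et al. [13]. Cartan's estimate was applied to small values of $g^{\rm ft}$ in [4, 5]. Our Proposition 2 is a version of Theorem 4.3 of [6] that is uniform in the position and order of the zero and covers all $m$.

Section 2 defines the classes, recalls the estimator and describes the construction. Section 3 contains the results and their proofs, and Section 4 concludes.

We write $\phi^{\rm ft}(t)=\int\phi(x)e^{itx}dx$ and denote Lebesgue measure by $\lambda$. The letters $c,C$ denote positive constants that may change from line to line. Both $u\asymp v$ and $u=\Theta(v)$ mean $cv\le u\le Cv$. For a polynomial, $\|\cdot\|$ is the maximum modulus on $[-1,1]$. The Legendre polynomials $P_l$ satisfy $\|P_l\|=P_l(1)=1$ and $\int_{-1}^1P_l^2=(l+\frac12)^{-1}$.

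## 2 METHODS

Fix $m\ge1$, $\alpha>0$ and $L\ge1$, and put $q=2m\alpha$. As in [5], let $\mathcal F(\alpha,L)$ be the set of densities $f$ with
$$\int_{\mathbb R}|f^{\rm ft}(t)|^2(1+t^2)^\alpha dt\le L,\qquad \sup_t|f^{\rm ft}(t)|^2(1+t^2)^\alpha\le L.$$
The minimax risk for the noise density $g$ is
$$R_n(g)=\inf_{\tilde f}\sup_{f\in\mathcal F(\alpha,L)}\mathbb E\|\tilde f-f_m\|_2^2,$$
where $\tilde f$ ranges over all estimators based on $Y_1,\dots,Y_n$.

Fix $a>1/m$ and $0<\tau<1/m$. Let $\delta=n^{-\tau}$ and $\hat h^{\rm ft}(t)=n^{-1}\sum_je^{itY_j}$. The ridge estimator of [5] is
$$\hat f_{m,\delta}(x)=\frac1{2\pi}\int_{\mathbb R}e^{-itx}\big[W(t)\hat h^{\rm ft}(t)\big]^mdt,\qquad W(t)=\frac{g^{\rm ft}(-t)}{\max\{|g^{\rm ft}(t)|^2,\delta|t|^a\}}. \tag{2}$$
Its maximal risk over $\mathcal F(\alpha,L)$ is denoted by $U_n(g)$. Clearly $R_n(g)\le U_n(g)$.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(\xi)/\xi$ is nonincreasing. We do not require $\omega(0+)=0$. For $0<b<1/2$ and $p>0$, we use two classes of densities vanishing outside $[-1,1]$:
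$$\mathcal G(\omega,b)=\{g:\ b\le g(x)\le b^{-1},\ |g(x)-g(y)|\le b^{-1}\omega(|x-y|)\ \text{ for distinct }x,y\in[-1,1]\},$$
$$\mathcal H(p,b)=\Big\{g:\ bx^p\le\int_{-1}^{-1+x}g\le b^{-1}x^p\ \text{ for }0<x\le2\Big\}.$$
For $\omega\equiv1$ the first class imposes no continuity. The uniform, triangular, beta and truncated normal densities belong to classes of the second kind.

Put $A(T)=T\omega(1/T)$ for $T>0$, and define
$$\kappa(T)=\sqrt{1+A(T)},\qquad \Psi_\omega(u)=\sup_{T\ge1}T^{-q}\min\{1,\kappa(T)e^{-u/\kappa(T)}\}\quad(u\ge0). \tag{3}$$
The function $A$ is nondecreasing, while $A(T)/T$ is nonincreasing and at most $1$. Hence $A$ is continuous, $A(0+)=0$, and
$$1\le\kappa(T)^2\le2T,\qquad\kappa(T)\le\kappa(2T)\le\sqrt2\,\kappa(T)\qquad(T\ge1). \tag{4}$$
The function $\Psi_\omega$ is nonincreasing, and the choice $T=1$ gives $\Psi_\omega(u)\ge e^{-u}$.

We now describe the unfavourable noise. Given $0<\eta\le1/10$, put $\varepsilon=\eta/1500$. Let $J$ be the set of nonzero integers $j$ for which $\varepsilon A(T)=4^{|j|}$ has a solution. This set may be finite or empty. For positive $j\in J$, let $T_j$ be the least solution and let $T_{-j}=-T_j$. Set $k_j=2^{|j|}$. The properties of $A$ give
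$$\varepsilon_j:=\frac{k_j^2}{|T_j|}=\varepsilon\,\omega(1/|T_j|)\le\varepsilon,\qquad T_{j+1}\ge4T_j\quad(j\ge1,\ j+1\in J). \tag{5}$$
For a bounded complex array $\gamma=(\gamma_{j,l})_{j\in J,\,0\le l<k_j}$ and $|x|\le1$, put
$$Q_j=\frac1{|T_j|}\sum_{l<k_j}\big(l+\tfrac12\big)\gamma_{j,l}\,(P_l-P_{l+2k_j}),\qquad v(x)=1+\sum_{j\in J}Q_j(x)e^{-iT_jx}. \tag{6}$$
Let $v=0$ outside $[-1,1]$. We shall choose $\gamma$ so that $v^{\rm ft}$ has a zero of order at least $k_j$ at every $T_j$. The terms $P_{l+2k_j}$ leave the moments of $Q_j$ of order below $k_j$ unchanged and force $Q_j(\pm1)=0$. This keeps the different scales from adding up at the endpoints.

## 3 RESULTS

We begin with the lower bound. The first step is to complete the construction.

**Proposition 1.** *For every modulus $\omega$ and every $0<\eta\le1/10$, there is an even density $g=g_{\omega,\eta}$, vanishing outside $[-1,1]$, with the following properties.*

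*(i) For distinct $x,y\in[-1,1]$, we have $|g(x)-\frac12|\le\eta$ and $|g(x)-g(y)|\le\eta\,\omega(|x-y|)$.*

*(ii) For every $T\ge1$, the function $g^{\rm ft}$ has a zero in $[1,5T]$ of order at least $\sqrt\eta\,\kappa(T)/110$.*

**Proof.** *Step 1: choice of $\gamma$.* By (6),
$$\deg Q_j<3k_j,\qquad\|Q_j\|\le\varepsilon_j\|\gamma\|_\infty,\qquad\int_{-1}^1Q_jP_l=\frac{\gamma_{j,l}}{|T_j|}\quad(l<k_j).$$
Consider the linear system
$$\gamma_{j,l}=-|T_j|\int_{-1}^1P_le^{iT_jx}dx-|T_j|\sum_{j'\ne j}\int_{-1}^1P_lQ_{j'}e^{i(T_j-T_{j'})x}dx. \tag{7}$$
For a polynomial $\Pi$ and real $\Delta\neq0$, integration by parts gives
$$\Big|\int_{-1}^1\Pi e^{i\Delta x}dx\Big|\le\sum_{\nu\ge0}\frac{|\Pi^{(\nu)}(1)|+|\Pi^{(\nu)}(-1)|}{|\Delta|^{\nu+1}}. \tag{8}$$
Markov's inequality gives $\|\Pi^{(\nu)}\|\le(\deg\Pi)^{2\nu}\|\Pi\|$. Hence the first term on the right of (7) has modulus at most $2\sum_\nu\varepsilon^\nu\le4$.

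Now let $j'\ne j$ and $\Delta=T_j-T_{j'}$. By (5),
$$|\Delta|\ge\tfrac34\max\{|T_j|,|T_{j'}|\},\qquad k_j^2+9k_{j'}^2\le|\Delta|/2.$$
Since $Q_{j'}(\pm1)=0$, Leibniz's rule gives
$$|(P_lQ_{j'})^{(\nu)}(\pm1)|\le\big[(k_j^2+9k_{j'}^2)^\nu-k_j^{2\nu}\big]\|Q_{j'}\|\le9\nu k_{j'}^2(|\Delta|/2)^{\nu-1}\|Q_{j'}\|.$$
Using (8) and (5), we obtain
$$|T_j|\Big|\int_{-1}^1P_lQ_{j'}e^{i\Delta x}dx\Big|\le\frac{72|T_j|k_{j'}^2\|Q_{j'}\|}{\Delta^2}\le128\,\varepsilon^2\,4^{-\left||j|-|j'|\right|}\|\gamma\|_\infty.$$
The sum over $j'$ is at most $427\varepsilon^2\|\gamma\|_\infty\le\frac12\|\gamma\|_\infty$. By the contraction principle, (7) has a solution with $\|\gamma\|_\infty\le8$. We fix this solution.

*Step 2: size and regularity of $v$.* Markov's inequality gives $\|Q_j'\|\le72\varepsilon_jk_j^2$. Since $Q_j(\pm1)=0$, it follows that
$$|Q_j(x)|\le72\varepsilon_jk_j^2(1-x^2).$$
Bernstein's inequality [14, Theorem 7.3.3] states that $(1-x^2)^{1/4}|P_l(x)|\le\sqrt{2/(\pi l)}$ for $l\ge1$. The left side is thus at most $2(l+1)^{-1/2}$ for all $l\ge0$, and (6) yields
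$$|Q_j(x)|\le32\varepsilon_j\big[k_j^2(1-x^2)\big]^{-1/4}.$$
For every $y>0$, two geometric series give $\sum_{j\ge1}\min\{4^jy,(4^jy)^{-1/4}\}<5$. Therefore
$$\sum_{j\in J}|Q_j(x)|/\varepsilon_j\le720\qquad(|x|\le1). \tag{9}$$
In particular, the series for $v$ converges absolutely and boundedly, and $|v-1|\le720\varepsilon\le\frac12$ on $[-1,1]$.

Let $x,y\in[-1,1]$ and $\xi=|x-y|>0$. The derivative of $Q_je^{-iT_jx}$ is bounded by $(72\varepsilon+8)k_j^2\le11k_j^2$. The terms with $|T_j|\le1/\xi$ therefore contribute to $|v(x)-v(y)|$ at most
$$2\cdot11\cdot\tfrac43\,\varepsilon A(1/\xi)\,\xi\le30\varepsilon\omega(\xi).$$
The remaining terms have $\varepsilon_j\le\varepsilon\omega(\xi)$, so by (9) they contribute at most $1440\varepsilon\omega(\xi)$. Thus $|v(x)-v(y)|\le\eta\omega(\xi)$.

*Step 3: the density and its zeros.* By (9) we may integrate (6) term by term. Then (7) says that $\int vP_le^{iT_jx}dx=0$ for all $l<k_j$. So $v^{\rm ft}$ vanishes to order at least $k_j$ at each $T_j$.

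The prescribed zeros are symmetric about the origin. They are therefore shared by the transform of $v_0(x)=\frac12\operatorname{Re}[v(x)+v(-x)]$. We have $v_0\ge\frac12$ on $[-1,1]$, so $\int v_0\ge1$. The density $g=v_0/\int v_0$ then satisfies the second inequality in (i). The first follows because $\omega\le1$ and $g$ has average $\frac12$ on $[-1,1]$.

Let $T\ge1$. If $\varepsilon A(T)\ge4$, take the largest $j$ with $4^j\le\varepsilon A(T)$. Then $j\in J$, $1\le T_j\le T$, and $k_j^2\ge\varepsilon A(T)/4\ge\varepsilon\kappa(T)^2/8$.

If $\varepsilon A(T)<4$, then $\varepsilon\kappa(T)^2/8\le1$, so a simple zero suffices. The function $g^{\rm ft}$ is real, $g^{\rm ft}(1)\ge\cos1>0$, and (i) gives $g^{\rm ft}(3\pi/2)\le-2/(3\pi)+2\eta<0$. Hence there is a zero in $[1,5]$. Since $\sqrt{\varepsilon/8}\ge\sqrt\eta/110$, part (ii) follows in both cases. ∎

The next proposition shows that a zero of order $k$ hides a frequency band of fixed width until $n$ reaches $k^{2k}$.

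**Proposition 2.** *Let $g$ be a density supported in $[-1,1]$, and suppose that $g^{\rm ft}$ has a zero of order at least $k\ge1$ at $T\ge1$. Let $N\ge1$ be an integer. Then, for all $n$,*
$$R_n(g)\ge c\,T^{-q}\min\{1,kn^{-1/(2k)}\}.$$
*If $n\le k^{2k}$, the bound still holds when $f$ is also required to satisfy $f(x)\le C(1+x^2)^{-N}$. The constants depend only on $m,\alpha,N$.*

**Proof.** Let $\phi$ be the density proportional to $(1+x^2)^{-N}$. Its transform is positive and equals $e^{-|t|}$ times a polynomial in $|t|$. It is less than $1$ for $t\ne0$ and at most $1-ct^2$ near $0$. Hence, for some $c_0>0$,
$$0<\phi^{\rm ft}(t)\le\exp(-c_0\min\{t^2,|t|\}).$$
Choose a real, even Schwartz function $K\not\equiv0$ such that $|K|\le\phi/2$ and $K^{\rm ft}$ is nonnegative and supported in $[-1,1]$. Note that $K^{\rm ft}\le\frac12$.

For a constant $0<w_0\le\frac14$ to be chosen, put $w=w_0\min\{1,kn^{-1/(2k)}\}$ and $\sigma=(2T)^{-\alpha}$. Define
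$$f^{[0]}(x)=w\phi(wx),\qquad f^{[1]}(x)=f^{[0]}(x)+2\sigma wK(wx)\cos(Tx).$$
Then $0\le f^{[1]}\le2f^{[0]}$, and the transform of $f^{[1]}-f^{[0]}$ is
$$V(t)=\sigma K^{\rm ft}\Big(\frac{t-T}w\Big)+\sigma K^{\rm ft}\Big(\frac{t+T}w\Big).$$
As $V(0)=0$, the function $f^{[1]}$ is a density.

The support of $V$ has measure at most $1$, and on it $|t|\ge\frac34$ and $1+t^2\le4T^2$. So $V(t)(1+t^2)^{\alpha/2}$ has supremum and $L^2$ norm at most $\frac12$. Since $\ln(1+t^2)\le\min\{t^2,|t|\}$, we also have
$$\phi^{\rm ft}(t/w)(1+t^2)^{\alpha/2}\le\exp\big[-(c_0/w_0-\alpha/2)\min\{t^2,|t|\}\big].$$
For small $w_0$, the right side is at most $1$ everywhere, is at most $\frac12$ for $|t|\ge\frac34$, and has $L^2$ norm at most $\frac12$. Both densities thus belong to $\mathcal F(\alpha,1)\subset\mathcal F(\alpha,L)$.

For $x,y\ge0$ we have $(x+y)^m-x^m\ge y^m$. Parseval's identity therefore gives
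$$\|f^{[1]}_m-f^{[0]}_m\|_2^2\ge\frac1{2\pi}\int V^{2m}\ge cwT^{-q}. \tag{10}$$

All derivatives of $g^{\rm ft}$ are bounded by $1$ on $\mathbb R$. On the support of $V$, Taylor's formula at $\pm T$ gives $|(g^{\rm ft})^{(\nu)}|\le w^{k-\nu}/(k-\nu)!$ for $\nu\le k$. Consequently, on that support,
$$w^\nu|(g^{\rm ft})^{(\nu)}|\le k^Nw^k/k!\qquad(0\le\nu\le N).$$
For $k<\nu\le N$, this uses $w^\nu\le w^k$ and $k!\le k^N$.

Let $h_j=f^{[j]}*g$. For $|y|\le1$ we have $1+w^2(x-y)^2\le2(1+w^2x^2)$, so $h_0\ge2^{-N}f^{[0]}$. By Parseval's identity and Leibniz's rule,
$$\int\frac{(h_1-h_0)^2}{h_0}\le\frac Cw\int\Big(|Vg^{\rm ft}|^2+w^{2N}|(Vg^{\rm ft})^{(N)}|^2\Big)\le C\Big(\frac{k^Nw^k}{k!}\Big)^2\le\Big(\frac{C_1w}k\Big)^{2k},$$
where $C_1$ depends only on $N$. If $w_0\le1/C_1$, this is at most $1/n$.

The Kullback–Leibler divergence between the two laws of the sample is then at most $1$. By [15, Lemma 2.6], the integral of the minimum of two densities is at least $\frac12e^{-\rm KL}$, which here is at least $1/(2e)$. For any estimator, the two squared errors add up to at least half the left side of (10). This proves the bound. If $n\le k^{2k}$, then $w=w_0$ and both densities satisfy the stated tail condition. ∎

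**Theorem 3.** *For every modulus $\omega$, every $0<\eta\le1/10$ and every $n\ge1$,*
$$R_n(g_{\omega,\eta})\ge c\,\Psi_\omega(C\ln n),$$
*where $c$ and $C$ depend only on $m,\alpha,\eta$.*

**Proof.** Put $c_1=\sqrt\eta/110$ and fix $T\ge1$. Apply Proposition 2, with $N=1$, to the zero given by Proposition 1. Since $kn^{-1/(2k)}$ increases with $k$,
$$R_n(g_{\omega,\eta})\ge c\,c_1(5T)^{-q}\min\Big\{1,\ \kappa(T)\exp\Big(-\frac{\ln n}{2c_1\kappa(T)}\Big)\Big\}.$$
Now take the supremum over $T$. ∎

We turn to the upper bound, which rests on two lemmas. We use Cartan's estimate in the following form [16, Chapter I, Theorem 11]. Let $\Phi$ be holomorphic on $|z|\le2eR$, with $\Phi(0)=1$ and $|\Phi|\le M$ there, and let $0<\zeta\le1$. Then
$$\ln|\Phi(z)|\ge-\Big(2+\ln\frac{3e}{2\zeta}\Big)\ln M\ge-4\ln(e/\zeta)\ln M \tag{11}$$
for all $|z|\le R$ outside a family of discs whose radii sum to at most $4\zeta R$.

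**Lemma 4.** *Let $F$ be entire, $T\in\mathbb R$, $D\ge1$ and $1\le\kappa\le r\le D\kappa^2$. Suppose that*

*(i) $|F(z_*)|\ge e^{-D}$ for some $z_*$ with $|z_*-T-ir|\le r/2$;*

*(ii) $|F(z)|\le(6r/\operatorname{Im}z)^D$ whenever $|z-T-ir|=r$ and $z\ne T$;*

*(iii) $|F(z)|\le e^{D\kappa}$ whenever $|z-T|\le12\kappa$.*

*Then, with $c=1/(404D^2)$,*
$$\lambda\{t\in[T,T+1]:|F(t)|<\rho\}\le44\,\kappa\rho^{c/\kappa}\qquad(0<\rho\le1).$$

**Proof.** Let $\mu=|F(z_1)|$ be the maximum of $|F|$ on $|z-T|\le\kappa$. Parametrize the circle in (ii) by $z(\theta)=T+ir(1-e^{i\theta})$, $|\theta|\le\pi$. Then
$$\frac1{2\pi}\int_{-\pi}^{\pi}\ln^+|F(z(\theta))|\,d\theta\le\frac D{2\pi}\int_{-\pi}^\pi\ln\frac6{1-\cos\theta}\,d\theta=D\ln12.$$
The arc $|\theta|\le\kappa/r$ lies in $|z-T|\le\kappa$, and the Poisson kernel at $z_*$ lies between $\frac13$ and $3$. If $\mu<1$, subharmonicity of $\ln|F|$ gives
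$$-D\le3D\ln12+\frac{\kappa}{3\pi r}\ln\mu.$$
Hence $\ln\mu\ge-80D^2\kappa$, which also holds if $\mu\ge1$.

Apply (11) to $\Phi(z)=F(z_1+z)/F(z_1)$ with $R=2\kappa$. Since $4e+1<12$, condition (iii) allows $\ln M=81D^2\kappa$. It follows that
$$\ln|F(t)|\ge-404D^2\kappa\ln(e/\zeta)$$
on $[T,T+1]$, outside a set of measure at most $16\zeta\kappa$. Take $\zeta=e\rho^{c/\kappa}$. If this number exceeds $1$, the claim is trivial. ∎

**Lemma 5.** *Suppose either that $g\in\mathcal G(\omega,b)$ and $p=1$, or that $g\in\mathcal H(p,b)$ and $\omega\equiv1$. Then, for $T\ge1$ and $0<\rho\le1$,*
$$\lambda\{t\in[T,2T]:t^p|g^{\rm ft}(t)|<\rho\}\le C\big(T\rho+\kappa(T)^5\rho^{c/\kappa(T)}\big),$$
*where $c$ and $C$ depend only on $b$ and $p$.*

**Proof.** Write $\kappa=\kappa(T)$, $\tilde g(x)=g(x-1)$ and $G(z)=\int_0^2\tilde g(x)e^{izx}dx$. Then $|G|=|g^{\rm ft}|$ on $\mathbb R$. Cover $[T,2T]$ by the intervals $I_j=[T+j,T+j+1]$, $0\le j<\lceil T\rceil$.

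*Case 1: $g\in\mathcal H(p,b)$.* Here $\kappa^2=1+T$. For $y=\operatorname{Im}z>0$,
$$|G(z)|\le G(iy)=\int_0^\infty ye^{-yx}\,\mathbb P(Z+1\le x)\,dx\le\frac{\Gamma(p+1)}{by^p}.$$
Also $G(2iT)\ge e^{-1}b(2T)^{-p}$, and $|G(z)|\le e^{2|\operatorname{Im}z|}$ for all $z$. Since $T^p\le e^{2p\kappa}$, Lemma 4 applies to $F=T^pG$ with $r=2T$, $z_*=2iT$ and $D=D(p,b)$.

We use this with $T+j$ in place of $T$. By (4), each $I_j$ contributes at most $C\kappa\rho^{c/\kappa}$ to the measure. There are at most $\kappa^2$ intervals, which proves the claim.

*Case 2: $g\in\mathcal G(\omega,b)$.* Let $\tilde g_T$ be the piecewise linear interpolant of $\tilde g$ on $[0,2]$ with mesh $2/\lceil2T\rceil$. Then $|\tilde g-\tilde g_T|\le\kappa^2/(bT)$ and $|\tilde g_T'|\le2\kappa^2/b$. Put $F(z)=-izG(z)$. Integration by parts gives
$$F(z)=g(-1)-g(1)e^{2iz}+E(z),\qquad E(z)=\int_0^2\big[\tilde g_T'-iz(\tilde g-\tilde g_T)\big]e^{izx}dx. \tag{12}$$
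In particular, $|E(z)|\le7\kappa^2/(by)$ when $|z|\le5T$ and $y=\operatorname{Im}z>0$.

Take $r=\min\{2T,16\kappa^2/b^2\}$. By (4), $r\ge\kappa^2$. We check the three conditions of Lemma 4.

(i) If $r=2T$, take $z_*=2iT$, for which $F(z_*)\ge b(1-e^{-4T})\ge b/2$. Otherwise take $z_*=T+ir$. Then (12) and $e^{-2r}\le\kappa^2/r$ give $|F(z_*)|\ge b-8\kappa^2/(br)=b/2$.

(ii) The circle lies in $|z|\le5T$, and $y\le2r$ on it. Hence $|F(z)|\le11r/(by)$ there.

(iii) If $|z-T|\le12\kappa$, then $|z|\le25T$, and (12) gives $|F(z)|\le56b^{-1}\kappa^2e^{24\kappa}$.

Lemma 4 therefore applies with $D=D(b)$. As before, each $I_j$ contributes at most $C\kappa\rho^{c/\kappa}$.

We need this bound only on a few intervals. By (12), both $E'(t)$ and $E''(t)$ have the form $\phi_1^{\rm ft}(t)+t\phi_2^{\rm ft}(t)$ with $\|\phi_1\|_2+T\|\phi_2\|_2\le C\kappa^2$. Parseval's identity gives
$$\sum_j\sup_{I_j}|E'|^2\le2\int_T^{3T}\big(|E'|^2+|E''|^2\big)\le C\kappa^4.$$
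So $\sup_{I_j}|E'|>b/2$ for at most $C\kappa^4$ indices $j$. On any other interval, with midpoint $t_0$,
$$\frac d{dt}\operatorname{Re}\big[ie^{-2it_0}F(t)\big]\ge2b\cos1-\frac b2\ge\frac b2.$$
Such an interval contributes at most $4\rho/b$. Adding the contributions completes the proof. ∎

**Theorem 6.** *For every modulus $\omega$ and every $n\ge1$, the estimator (2) satisfies*
$$\sup_{g\in\mathcal G(\omega,b)}U_n(g)\le C\,\Psi_\omega(c\ln n).$$
*The same bound, with $\omega\equiv1$, holds over $\mathcal H(p,b)$. The constants depend only on $m,\alpha,L,a,\tau,b$ and, for the second class, $p$.*

**Proof.** Let $p$ be as in Lemma 5 and let $f\in\mathcal F(\alpha,L)$. Put $h=f*g$ and $\Omega=\{t:|g^{\rm ft}(t)|^2<\delta|t|^a\}$. The function $Wg^{\rm ft}$ takes values in $[0,1]$ and equals $1$ outside $\Omega$. Moreover,
$$\mathbb E|(\hat h^{\rm ft})^m-(h^{\rm ft})^m|^2\le m^2\,\mathbb E|\hat h^{\rm ft}-h^{\rm ft}|^2\le m^2/n.$$
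Parseval's identity gives
$$\mathbb E\|\hat f_{m,\delta}-f_m\|_2^2\le\frac1\pi\int_\Omega|f^{\rm ft}|^{2m}+\frac{m^2}{\pi n}\int_{\mathbb R}|W|^{2m}. \tag{13}$$
On $[-1,1]$ we have $|g^{\rm ft}|\ge\cos1>\frac12$, so $|W|\le2$. Elsewhere $|W(t)|^2\le1/(\delta|t|^a)$. The last term of (13) is therefore at most $Cn^{m\tau-1}$, as in [5].

The finitely many $n$ with $\delta>\frac14$ are covered by enlarging $C$, because $\Psi_\omega(u)\ge e^{-u}$. We may thus assume that the symmetric set $\Omega$ does not meet $[-1,1]$.

The definition of $\mathcal F(\alpha,L)$ gives, for measurable $\Lambda\subset[T,\infty)$ and $T\ge1$,
$$\int_\Lambda|f^{\rm ft}|^{2m}\le L^mT^{-q}\min\{1,\lambda(\Lambda)\}.$$
Put $\rho=\delta^{1/4}$ and $S=\delta^{-1/(4p+2a+4)}$. On $\Omega\cap[1,S]$ we have $t^p|g^{\rm ft}(t)|<\rho$. Applying Lemma 5 on dyadic intervals, we find
$$\int_\Omega|f^{\rm ft}|^{2m}\le C\Big(S^{-q}+S\rho+\sum_{T=1,2,4,\dots}T^{-q}\min\{1,\kappa(T)e^{-u/\kappa(T)}\}^5\Big),$$
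where $u=(c\tau/20)\ln n$ and $c$ is the constant of that lemma.

By (3), the minimum in the sum is at most $\min\{1,T^q\Psi_\omega(u)\}$. Splitting the sum at $T^q=1/\Psi_\omega(u)$ leaves two geometric series, each at most $C\Psi_\omega(u)$. Finally, $S^{-q}$, $S\rho$ and $n^{m\tau-1}$ are negative powers of $n$. They are absorbed by decreasing $c$, since $\Psi_\omega(c\ln n)\ge n^{-c}$. ∎

Theorems 3 and 6 combine to give the main result.

**Theorem 7.** *Let $\omega$ be a modulus and $0<\eta\le\min\{\frac1{10},\frac12-b\}$. Then $g_{\omega,\eta}\in\mathcal G(\omega,b)$. Let $\mathcal R_n$ denote any of*
$$R_n(g_{\omega,\eta}),\qquad\sup_{g\in\mathcal G(\omega,b)}R_n(g),\qquad\sup_{g\in\mathcal G(\omega,b)}U_n(g).$$
*With constants independent of $\omega$ and $n$,*
$$c\,\Psi_\omega(C\ln n)\le\mathcal R_n\le C\,\Psi_\omega(c\ln n). \tag{14}$$
*In particular, the following hold as $n\to\infty$.*

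*(a) If $\omega(\xi)\asymp\xi^s$ on $(0,1]$ with $0\le s<1$, then*
$$\mathcal R_n\asymp\Big(\frac{\ln\ln n}{\ln n}\Big)^{4m\alpha/(1-s)}.$$

*(b) If $\omega(\xi)\asymp\xi\ln^\beta(e/\xi)$ on $(0,1]$ with $\beta>0$, then $\ln(1/\mathcal R_n)\asymp(\ln n)^{2/(2+\beta)}$.*

*(c) If $\omega(\xi)=\min\{1,B\xi\}$ with $B\ge1$, then, with constants independent of $B$,*
$$cB^{-2m\alpha}n^{-C/\sqrt B}\le\mathcal R_n\le C\sqrt B\,n^{-c/\sqrt B}.$$

*(d) If $\omega(\xi)=O(\xi)$ as $\xi\to0$, then $\mathcal R_n=O(n^{-\theta})$ for some $\theta>0$. Otherwise $n^\theta\mathcal R_n\to\infty$ for every $\theta>0$.*

**Proof.** Membership follows from Proposition 1(i). Theorems 3 and 6 then give (14). It remains to evaluate $\Psi_\omega(u)$ for large $u$.

(a) Put $q'=2q/(1-s)$. Then $T^{-q}\asymp\kappa(T)^{-q'}$, and $\kappa(T)$ takes all large values. At $\kappa=2u/\ln u$ the minimum in (3) equals $1$, so $\Psi_\omega(u)\ge c(\ln u/u)^{q'}$. If $\kappa\le u/((q'+1)\ln u)$, the minimum is at most $u^{-q'}$. For larger $\kappa$ we have $T^{-q}\le C(\ln u/u)^{q'}$. Hence $\Psi_\omega(u)\asymp(\ln u/u)^{q'}$.

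(b) Here $\kappa(T)\asymp(1+\ln T)^{\beta/2}$, and
$$-\ln\Psi_\omega(u)=\inf_{T\ge1}\Big[q\ln T+\max\Big\{0,\frac u{\kappa(T)}-\ln\kappa(T)\Big\}\Big].$$
Put $u_0=u^{2/(2+\beta)}$. At $\ln T=u_0$ the bracket is $O(u_0)$. For larger $T$ its first term is at least $qu_0$, and for smaller $T$ its second term is at least $cu_0$.

(c) We have $\kappa(T)\le\sqrt{1+B}$, with equality at $T=B$. Hence
$$B^{-q}e^{-u/\sqrt{1+B}}\le\Psi_\omega(u)\le\sqrt{1+B}\,e^{-u/\sqrt{1+B}}.$$

(d) If $\omega(\xi)=O(\xi)$, then $\kappa$ is bounded and $\Psi_\omega(u)\le Ce^{-cu}$. Otherwise $\kappa(T)\to\infty$, and we use $\Psi_\omega(u)\ge T^{-q}e^{-u/\kappa(T)}$ with a fixed $T$ that is large in terms of $\theta$. ∎

**Remark 8.** For the noise laws treated in [8], enough moments of $X$ remove the effect of the zeros when $m=1$. No fixed number of moments does so in case (a). Indeed, Proposition 1 gives a zero of order $k\ge\ln n/\ln\ln n$ at a frequency at most $C(\ln n/\ln\ln n)^{2/(1-s)}$. For large $n$ we have $n\le k^{2k}$. By Proposition 2, the lower bound in (a) persists under the restriction $f(x)\le C(1+x^2)^{-N}$, for each $N$ and a suitable $C$.

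Finally, we consider noise densities that may vanish at the ends of their support.

**Theorem 9.** *For every $p>0$ and $0<b<1/2$,*
$$\sup_{g\in\mathcal H(p,b)}U_n(g)=O\big\{(\ln\ln n/\ln n)^{4m\alpha}\big\}.$$
*If $p\ge1$ and $b$ is small enough in terms of $p$, some bounded $g\in\mathcal H(p,b)$ has $R_n(g)\asymp(\ln\ln n/\ln n)^{4m\alpha}$. For $p=2$, its ratio to the triangular density $1-|x|$ can be made arbitrarily close to $1$, uniformly on $(-1,1)$.*

**Proof.** The upper bound follows from Theorem 6 and the evaluation of $\Psi_\omega$ in Theorem 7(a) with $s=0$.

Let $\omega\equiv1$. For $p=1$, take $g=g_{\omega,\eta}$. For $p>1$, let $Z_1$ have density $g_{\omega,\eta}$. Let $Z_2$ be independent of $Z_1$, with $\mathbb P(Z_2+1\le x)=(x/2)^{p-1}$ for $0\le x\le2$. Let $g$ be the density of $Z=(Z_1+Z_2)/2$, which is bounded.

The probability $\mathbb P(Z+1\le x)$ lies between $\prod_{j=1}^2\mathbb P(Z_j+1\le x)$ and $\prod_{j=1}^2\mathbb P(Z_j+1\le2x)$. Both are comparable to $x^p$ on $(0,2]$, so $g\in\mathcal H(p,b)$ for small $b$.

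Since $g^{\rm ft}(t)=g_{\omega,\eta}^{\rm ft}(t/2)\,\mathbb Ee^{itZ_2/2}$, Proposition 1(ii) holds for $g$ with $[1,10T]$ in place of $[1,5T]$. The proof of Theorem 3 now gives the lower bound.

For $p=2$, the variable $Z_2$ is uniform. Proposition 1(i) then shows that $g(x)/(1-|x|)$ lies between $1-2\eta$ and $1+2\eta$. ∎

## 4 CONCLUSIONS

We have determined how far the rate $(\ln n)^{-m\alpha}$ of [5] can be improved for noise densities bounded away from zero and infinity on their support $[-1,1]$. The estimator of that paper achieves $(\ln\ln n/\ln n)^{4m\alpha}$, and for one density arbitrarily close to the uniform density no estimator has a better rate. The same worst rate holds when the noise distribution function is comparable to a power $p\ge1$ at the left endpoint. For densities bounded below, Hölder regularity of order $s<1$ divides the exponent by $1-s$, and only a Lipschitz modulus guarantees a polynomial rate.

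Two questions remain. In the Lipschitz and log-Lipschitz cases we have found $\ln(1/\mathcal R_n)$ only up to a constant factor. We have also not shown that the upper bound of Theorem 9 is sharp for $p<1$.
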